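# Limits of Planar Forced Symmetric Formation Control with Disconnected Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forced symmetric formation controller of Zelazo, Tanigawa and Schulze assumes that its symmetry-forcing links connect every vertex orbit. This work examines how far that assumption can be weakened. We treat planar formations of $n$ agents that are forced-symmetric infinitesimally rigid under a fixed, freely acting point group $\Gamma$.

For $|\Gamma|\ge3$, we select edges so that each orbit has at most three components and the controller converges locally at every generic target, yet its worst-case error decays no faster than $t^{-\alpha}$ with $\alpha=2^{-\Theta(n)}$. This is sharp up to the constant in $\Theta(n)$. With at most three components per orbit, deciding local convergence at generic targets is coNP-hard, and deciding exponential convergence is at least as hard as symbolic determinant identity testing.

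When the controller uses all edges of a $\Gamma$-symmetric graph, the outcome depends on parity. For odd $|\Gamma|$, one connected orbit ensures local exponential convergence at generic targets. For even $|\Gamma|$, deciding local convergence is coNP-hard, even with two connected orbits, and even if the answer is the same for all symmetric targets within a fixed distance.

## I. Introduction

A designer of a multi-agent formation needs to know which interaction graphs will work. For distance-based gradient control in the plane, rigidity theory gives a clean answer. At a generic target, rigidity coincides with infinitesimal rigidity [1], is decided by counting edges, and yields local exponential convergence [2].

Zelazo, Tanigawa and Schulze [3] developed a counterpart for symmetric formations. They add links that force agents in the same vertex orbit into symmetric positions, and show that $(1+1/|\Gamma|)n$ edges suffice. Their condition is forced-symmetric infinitesimal rigidity, which is again generically a counting condition for cyclic groups and for dihedral groups of order $2k$ with $k$ odd [4], [5]. Martinez and Zelazo [6] later treated a single rotational orbit using only a spanning tree of links.

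Both works assume that the links connect every orbit, and [3, Remark 1] suggests that relaxing this calls for distributed observers. The assumption is not always needed, however. In [3, Example 5], a mirror-symmetric trapezoid carries two further agents that form a disconnected orbit. Each is held by two edges to the trapezoid, so at a generic target the controller works unchanged. One may therefore hope to replace the assumption by a weaker counting condition. This work establishes the limits of that approach in the plane.

- If $|\Gamma|\ge3$ and the edges may be selected freely, omitting two links per orbit can destroy the theory, even at generic targets. The convergence exponent can be exponentially small (Theorem 1). Deciding convergence is coNP-hard, and deciding exponential convergence is at least as hard as Edmonds' symbolic determinant problem (Theorem 2).
- If all edges of a symmetric graph are used and $|\Gamma|$ is even, deciding convergence is still coNP-hard. The hardness survives symmetric perturbations of the target of constant size, and it also holds for ordinary rigidity (Theorem 3).
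- If all edges are used and $|\Gamma|$ is odd, one connected orbit suffices for generic, forced-symmetric infinitesimally rigid targets. In the isostatic case we obtain the exact condition (Theorem 4).

Deciding rigidity is known to be hard for specially placed joints [7], [8], and special placements can have arbitrarily high order of rigidity [9]. Those constructions rely on exact geometric relations, which a generic perturbation destroys. Closer to our setting are the combinatorial characterizations of infinitesimal rigidity for generic frameworks with a symmetry of order two or three [10], and with one coincident pair or triple of joints [11], [12]. The point of our lower bounds is that they persist when the target is as generic as its symmetry allows. We use Kempe's idea of computing with linkages [13], but cannot tune the bar lengths exactly.

The paper is organized as follows. Section II describes the controller and reduces its convergence to geometry. Section III treats freely selected edges, and Section IV treats the controller that uses every edge. Section V concludes.

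## II. Preliminaries from Symmetric Rigidity and Formation Control

### A. Symmetry in frameworks

Throughout, $\Gamma$ is a fixed non-trivial finite subgroup of $O(2)$ acting freely on a set $\mathcal V$ of $n$ agents. We choose a representative in each orbit. A map $p:\mathcal V\to\mathbb R^2$ is *symmetric* if $p_{\gamma i}=\gamma p_i$ for all $\gamma$ and $i$. A *target* is a symmetric configuration $p^\star$. It is *generic* if the coordinates of the representatives are algebraically independent over the field generated by the entries of the matrices in $\Gamma$.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph invariant under $\Gamma$. An *infinitesimal motion* of $(\mathcal G,p^\star)$ is a solution $u$ of
$$\langle p_i^\star-p_j^\star,u_i-u_j\rangle=0\qquad(ij\in\mathcal E).\tag{1}$$
The framework is *forced-symmetric infinitesimally rigid* if every symmetric infinitesimal motion comes from an infinitesimal isometry. It is *forced-symmetric isostatic* if, in addition, deleting any edge orbit destroys this property.

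### B. Formation control

**Definition 1.** An *architecture* consists of a set $\mathcal B$ of pairs of agents, called *bars*, and a set $\mathcal L$ of pairs $\{i,\gamma i\}$, called *links*. Its closed loop is $\dot p=-\nabla F(p)$, where
$$F(p)=\frac14\sum_{ij\in\mathcal B}\left(\|p_i-p_j\|^2-\|p_i^\star-p_j^\star\|^2\right)^2+\frac12\sum_{\{i,\gamma i\}\in\mathcal L}\|p_{\gamma i}-\gamma p_i\|^2 .\tag{2}$$
Its *graph* $\mathcal G$ has as edges all images of bars under $\Gamma$. The architecture is *full* if every edge of $\mathcal G$ is a bar and the links are exactly the edges of $\mathcal G$ inside orbits.

The first controller of [3] is the full architecture. The second keeps one bar per edge orbit and a spanning tree of links per vertex orbit. It writes $\gamma p_j$ for $p_{\gamma j}$ in the bar terms, which does not change its zero set. Both rely on the following condition.

**Assumption 1** ([3, Assumption 2])**.** The links connect every vertex orbit.

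Let $\mathcal M$ be the manifold of images of $p^\star$ under isometries commuting with $\Gamma$. These isometries preserve $F$. An architecture *stabilizes* $p^\star$ if all trajectories from some neighborhood of $p^\star$ converge to points of $\mathcal M$. It does so *exponentially* if also $\operatorname{dist}(p(t),\mathcal M)\le Ce^{-ct}$, uniformly on that neighborhood. The *linearized constraints* are (1) for the bars, together with $u_{\gamma i}=\gamma u_i$ for the links.

**Lemma 1.**

(i) An architecture stabilizes $p^\star$ if and only if all zeros of $F$ near $p^\star$ lie in $\mathcal M$. In that case, uniformly for initial conditions near $p^\star$,
$$\operatorname{dist}(p(t),\mathcal M)\le Ct^{-1/K},\qquad K=4\cdot9^{2n-1}.$$

(ii) It stabilizes $p^\star$ exponentially if and only if every solution of the linearized constraints is tangent to $\mathcal M$.

(iii) Let $D\ge2$. Suppose configurations $p^\varepsilon\to p^\star$ satisfy $\operatorname{dist}(p^\varepsilon,\mathcal M)\ge c\varepsilon$ and $F(p^\varepsilon)\le C\varepsilon^{2D}$ for all small $\varepsilon>0$. Then there is $c'>0$ such that, for every neighborhood $\mathcal U$ of $p^\star$ and all large $t$,
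$$\sup_{p(0)\in\mathcal U}\operatorname{dist}(p(t),\mathcal M)\ge c't^{-1/(2D-2)}.$$

*Proof.* (i) Zeros of $F$ are equilibria, which gives necessity. For sufficiency we use the effective Łojasiewicz inequality [14]. It states that a polynomial $F$ of degree $d$ in $m$ variables satisfies $\|\nabla F\|\ge c|F|^{1-1/K}$ near a critical zero, with $K=d(3d-3)^{m-1}$. Here $d\le4$ and $m=2n$. Hence, near $p^\star$,
$$-\tfrac{d}{dt}F^{1/K}\ge\tfrac cK\|\dot p\|,\qquad \dot F\le-c^2F^2.$$
The first inequality bounds the remaining length of a trajectory by $(K/c)F^{1/K}$. Trajectories starting close to $p^\star$ therefore stay close and converge. The second gives $F\le1/(c^2t)$, so the limit is a zero and the rate follows.

(iii) The Cauchy–Schwarz inequality gives $\|p(t)-p(0)\|^2\le tF(p(0))$. Start at $p^\varepsilon$ with $\varepsilon=\delta t^{-1/(2D-2)}$. For a small constant $\delta$, the trajectory has moved at most $c\varepsilon/2$ by time $t$.

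(ii) The solutions of the linearized constraints form the kernel of the Hessian of $F$. If this kernel is the tangent space of $\mathcal M$, then $F\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ and $\|\nabla F\|^2\ge cF$ near $p^\star$, which gives exponential convergence. Otherwise take a non-zero kernel vector $u$ normal to $\mathcal M$, and apply (iii) to $p^\star+\varepsilon u$ with $D=2$. ∎

Under Assumption 1, every solution of the linearized constraints is symmetric. Forced-symmetric infinitesimal rigidity then gives exponential stabilization, as in [3].

Our constructions begin with a *core*. This is a pair of orbits whose target positions are not all collinear, with a bar between every two of their agents and a link between every two in the same orbit.

**Lemma 2.** An architecture with a core stabilizes $p^\star$ if and only if $p^\star$ is isolated among the zeros of $F$ that agree with it on the core. It does so exponentially if and only if the linearized constraints have no non-zero solution vanishing on the core.

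*Proof.* At a zero of $F$, the core is the image of its target position under an isometry $g$, and it is symmetric. Thus $g\gamma$ and $\gamma g$ agree at three non-collinear points, so $g$ commutes with $\Gamma$. Applying $g^{-1}$ gives a zero with the core in its target position. The only point of $\mathcal M$ with this property is $p^\star$. The same argument applies to infinitesimal isometries, and Lemma 1 completes the proof. ∎

In the same way, forced-symmetric infinitesimal rigidity can be tested with the core fixed.

## III. Formation Control with Nearly Connected Orbits

In this section $|\Gamma|\ge3$ and the target is generic.

**Definition 2.** An architecture is *nearly connected* if its links leave at most three components in each orbit and its graph is forced-symmetric infinitesimally rigid at generic targets.

Adding at most two links per orbit to such an architecture makes it exponentially stabilizing.

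### A. Arithmetic with generic bar lengths

For a representative $v$, call $\gamma^{-1}p_{\gamma v}$ the *folded position* of the agent $\gamma v$. A link term vanishes exactly when its two agents have the same folded position. Fix distinct $\gamma_1,\gamma_2,\gamma_3\in\Gamma$. We use two kinds of orbits.

- A *whole* orbit is connected by links. It behaves as one folded point $v$.
- A *split* orbit is spanned by three disjoint trees of links, containing $\gamma_1v$, $\gamma_2v$ and $\gamma_3v$ respectively. It behaves as three folded points $v^1,v^2,v^3$ with the common target $p_v^\star$.

The bar $\{\gamma_ju,\gamma_jv\}$ fixes the distance between the corresponding folded points. We may therefore join two whole points, join $u^j$ to a whole point, or join $u^j$ to $v^j$.

Start with a fixed core, with representatives $h$ and $h'$. A *wire* is a whole point joined to $h$. Its *value*, denoted by the same letter, is the angle through which it has turned about $h$. The point $h'$ is a wire of value $0$. Joining another wire to $h'$ forces its value to be $0$. All statements below concern configurations near the target.

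A *gate* consists of four new split orbits $w,u_1,u_2,u_3$. For $i,j\in\{1,2,3\}$, the point $u_i^j$ is joined to $h$, to $w^j$, and to a chosen wire $x_{ij}$.

**Lemma 3.** The wires determine the points of a gate, and the gate imposes on them exactly the equations
$$x_{3j}=f(x_{1j},x_{2j}),\qquad j=1,2,3.$$
Here $f$ is analytic, is the same for all $j$, and satisfies $f(0,0)=0$. Its partial derivatives $f_1,f_2$ at the origin are non-zero. The numbers $\kappa=f_{12}/(f_1f_2)$ of different gates are different.

*Proof.* The triangle $h,u_i^j,x_{ij}$ is rigid, so $u_i^j$ turns through the angle $x_{ij}$. Suppose $w^j$ has turned through $\alpha$ and is at distance $r$ from $h$. The bar $u_i^jw^j$ then gives
$$x_{ij}=\alpha+g_i(r),$$
where $g_i$ is analytic, vanishes at the target distance $r^\star$, and does not depend on $j$. If the numbers $g_i'(r^\star)$ are distinct, the first two equations determine $(\alpha,r)$. The third then defines $f$, with $f_1f_2\ne0$.

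By implicit differentiation, $r^\star g_i'(r^\star)$ and $\kappa$ are rational functions over $\mathbb Q$ of the target coordinates. We evaluate them at special positions. Put $h$ at $(0,0)$, $w$ at $(1,0)$ and $u_i$ at $(X,Y)$. Differentiating the bar equation gives $g_i'(1)=(X-1)/Y$, and $g_i''(1)=-1/Y$ when $X=1$.

Now put $u_1,u_2,u_3$ at $(2,1),(0,1),(1,Y)$. The three derivatives are $1,-1,0$, so they are distinct at generic targets as well. Here $\alpha$ and $r$, as functions of $(x_1,x_2)$, do not depend on $Y$. To first order, $\alpha=(x_1+x_2)/2$ and $r=1+(x_1-x_2)/2$. From $f=\alpha+g_3(r)$ we obtain $f_1=f_2=1/2$ and
$$\kappa=4\alpha_{12}+1/Y.$$
Thus $\kappa$ depends non-trivially on the position of $u_3$, which occurs in no other gate. Genericity gives the last claim. ∎

We cannot choose $f$, but three copies of it are enough to normalize it. The device is the passage from a quasigroup to an isotopic loop [15]. An *adder* consists of a gate and two new wires $x',y'$, connected so that
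$$x=f(x',0),\qquad y=f(0,y'),\qquad z=f(x',y').\tag{3}$$
This determines $x',y',z$ from $x,y$, and we write $z=x\oplus y$. The identities $x\oplus0=x$ and $0\oplus y=y$ hold exactly. Hence
$$x\oplus y=x+y+xy\,U(x,y),\qquad U(0,0)=\kappa,$$
with $U$ analytic.

A *multiplier* consists of three adders and three new wires $v,v',z$, with
$$v'=x\oplus_1y,\qquad v=x\oplus_2y,\qquad z\oplus_3v=v'.$$
These equations determine $z$ and give $z(1+vU_3(z,v))=xy\,(U_1-U_2)(x,y)$. We write
$$z=x\otimes y=xy\,W(x,y),\qquad W(0,0)=\kappa_1-\kappa_2\ne0.\tag{4}$$
A multiplier uses $3\cdot6+3=21$ new orbits. Each occurrence of $\oplus$ or $\otimes$ below uses a new device. Every elimination above has an invertible Jacobian. The linearized constraints therefore reduce to the linearized wire equations, in which $\oplus$ is ordinary addition.

**Lemma 4.** A symmetric infinitesimal motion that vanishes on the core vanishes on every adder, including its wires $x,y,z$.

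*Proof.* The three points of a split orbit have equal folded velocities. By (3), the points $u_1^1,u_1^2$ follow the wires $x',0$, and the points $u_2^1,u_2^2$ follow $0,y'$. Thus $x'$ and $y'$ have zero velocity, and they determine the rest. ∎

### B. Slow convergence

**Theorem 1.** Let $|\Gamma|\ge3$ and $N\ge1$. There is a nearly connected architecture on $n=(21N+3)|\Gamma|$ agents that stabilizes every generic target $p^\star$ and has the following property. For each such target there is $c>0$ such that, for every neighborhood $\mathcal U$ of $p^\star$ and all large $t$,
$$\sup_{p(0)\in\mathcal U}\operatorname{dist}(p(t),\mathcal M)\ge c\,t^{-1/2^N}.$$

*Proof.* Take a core and a wire $x_0$. Form $x_{i+1}=x_i\otimes x_i$ for $0\le i<N$, and join $x_N$ to $h'$. Lemma 4 shows that the architecture is nearly connected. By (4), $x_N$ equals $x_0^{2^N}$ times a non-vanishing analytic function. The last bar thus forces $x_0=0$, and Lemma 2 gives stabilization.

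Let $p^\varepsilon$ have the core fixed and $x_0=\varepsilon$, and let it satisfy every constraint except the last bar. Then $F(p^\varepsilon)=O(\varepsilon^{2D})$ with $D=2^N$. The distance between $x_0$ and $h'$ is constant on $\mathcal M$, and at $p^\varepsilon$ it has changed by an amount of order $\varepsilon$. Lemma 1(iii) applies, and $2D-2\ge D$. ∎

By Lemma 1(i), every stabilizing architecture achieves the exponent $1/(4\cdot9^{2n-1})$. For fixed $\Gamma$ with $|\Gamma|\ge3$, the worst exponent at generic targets is therefore $2^{-\Theta(n)}$.

### C. Deciding stabilization

*Edmonds' problem* asks, for square integer matrices $M_0,\dots,M_k$, whether $M(X)=M_0+\sum_lX_lM_l$ has a determinant that is not identically zero.

**Theorem 2.** Let $|\Gamma|\ge3$. Nearly connected architectures with the following properties can be constructed in polynomial time.

(i) Given a 3-CNF formula, the architecture stabilizes every generic target if the formula is unsatisfiable, and no generic target otherwise.

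(ii) Given $M(X)$, the architecture exponentially stabilizes every generic target if $\det M(X)\not\equiv0$, and no generic target otherwise.

*Proof.* (i) Take a wire $x_0$ and, for each variable, two literal wires $x_i,\bar x_i$. Impose
$$x_i\oplus\bar x_i=x_0,\qquad x_i\otimes\bar x_i=0.$$
These equations say that one of the two wires equals $0$ and the other equals $x_0$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, impose
$$(\bar\ell_1\otimes\bar\ell_2)\otimes\bar\ell_3=0.$$
If $x_0=0$, all wires vanish. If $x_0\ne0$, call a literal true when its wire equals $x_0$. By (4), a clause equation holds exactly when the clause has a true literal. Arbitrarily small non-zero solutions therefore exist exactly when the formula is satisfiable. Now apply Lemmas 2 and 4.

(ii) We work with the linearized constraints. The task is to multiply arbitrarily many wires by the same generic number, although each gate has only three copies.

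*Bodies.* A *body* is a pair of whole points joined by a bar. Its velocities are described by a vector $T=(q_0,\omega)\in\mathbb R^3$ through the field $q\mapsto J(\omega q-q_0)$, where $J$ is the quarter turn. Unit rotation about a point $a$ corresponds to $\hat a=(p_a^\star,1)$. Write $[abc]=\det(\hat a,\hat b,\hat c)$.

A wire $x$ together with $h$ is a body with $T=x\hat h$. An *anchor* is a whole point joined to $h$ and $h'$. An anchor $a$ and a new point joined to it form a body with $T\in\mathbb R\hat a$. Any number of bodies may share an anchor.

*Adding bodies.* Given three bodies with vectors $T_1,T_2,T_3$, take new split orbits $y_i,u_i$ for $i=1,2,3$. Join $y_i^j$ to both points of body $j$ and to $u_i^j$. Join $u_i^j$ to $h$ and to a new wire $x_{ij}$. The bar $y_i^ju_i^j$ gives
$$\det(\hat y_i,\hat u_i,T_j-x_{ij}\hat h)=0.$$
Thus $x_{ij}=\lambda_i(T_j)$, where $\lambda_i=\det(\hat y_i,\hat u_i,\cdot)/[y_iu_ih]$. These three functionals are independent by genericity. The adders $x_{i1}\oplus x_{i2}=x_{i3}$ therefore impose exactly $T_1+T_2=T_3$.

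*Scalars.* Take anchors $a,b,c,d,e$ and a new body at each of them. For wires $x,y$, use two intermediate bodies to impose
$$x\hat h=T_a+T_b+T_c,\qquad y\hat h=T_a+T_d+T_e.$$
Given $x$, the first equation has a unique solution $T_a,T_b,T_c$. The second then has a unique solution $y,T_d,T_e$. Cramer's rule gives
$$y=\mu x,\qquad \mu=\frac{[hbc]\,[ade]}{[abc]\,[hde]}.$$
Repeating the construction with the same anchors gives the same $\mu$.

*The reduction.* Use five separate anchors for each variable $X_l$. Each resulting $\mu_l$ is a non-constant rational function of its own anchors, so $\mu_1,\dots,\mu_k$ are algebraically independent. Take a vector $x$ of wires, pass each entry through an adder $x_i\oplus0$, and compute $M(\mu)x$. Integer multiples are obtained by doubling and adding, and negatives by imposing $y\oplus z=0$. Join the outputs to $h'$.

With the core fixed, the solutions of the linearized constraints correspond bijectively to $\ker M(\mu)$. This kernel is zero exactly when $\det M(X)\not\equiv0$, so Lemma 2 applies. Finally, Lemma 4 shows that a symmetric motion fixing the core has $x=0$, and hence vanishes. The architecture is therefore nearly connected. ∎

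**Remark 1.** Part (i) rules out a polynomial-time criterion for stabilization unless $\mathrm P=\mathrm{NP}$. By (ii), a deterministic polynomial-time criterion for exponential stabilization would derandomize Edmonds' problem. That would imply circuit lower bounds that are not currently known [16].

**Remark 2.** The folded points, with the bar $hh'$, form an ordinary planar framework that is generic apart from disjoint coincident triples. The proof thus shows that rigidity of such frameworks is coNP-hard, and that their infinitesimal rigidity is at least as hard as Edmonds' problem. For a single triple, infinitesimal rigidity is characterized in [12].

## IV. Formation Control with All Edges

The architectures above treat different agents of an orbit differently. We now consider the full architecture, where this is impossible.

### A. Groups of even order

A framework is *rigid* if every nearby configuration with the same edge lengths is congruent to it.

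**Theorem 3.** Let $|\Gamma|$ be even, and choose axes so that $\Gamma$ contains $s=\operatorname{diag}(-1,\pm1)$. There is a constant $\rho>0$ with the following property. From a 3-CNF formula one can construct in polynomial time a $\Gamma$-symmetric graph $\mathcal G$ with two connected orbits, and a target $p^0$ whose representatives have bounded integer coordinates. For every target $p^\star$ with $\max_i\|p_i^\star-p_i^0\|<\rho$, the framework $(\mathcal G,p^\star)$ is forced-symmetric infinitesimally rigid, and the following are equivalent:

(a) the formula is unsatisfiable;

(b) the full architecture stabilizes $p^\star$;

(c) $(\mathcal G,p^\star)$ is rigid.

Some agents coincide in $p^0$, but almost all of the targets $p^\star$ are generic. The proof arranges for the constraints to be even functions of the free parameters, so that no symmetric perturbation can create a linear term.

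*Proof.* Every edge below is added with all its images under $\Gamma$. Begin with a core whose representatives are at $(1,0)$ and $(1,1)$. No other orbit will contain an edge. By Lemma 2, both (b) and (c) say that $p^\star$ is an isolated solution of the bar equations with the core fixed. These equations split into $|\Gamma|/2$ congruent, independent systems. We study the one on the representatives and their images under $s$.

*Step 1: Components.* A *dyad* is a new representative joined to two earlier vertices that are not collinear with it. Its position is an analytic function of theirs. Using dyads on three non-collinear core points, we can place a stationary *anchor* anywhere.

A *register* is a representative at $o=(1,0)$ joined to an anchor at $o+(0,1)$. Its *value* $\xi$ is its horizontal displacement from its target. Joining it also to an anchor at $o+(1,0)$ gives a register of value $0$. For a register $v$, let $\xi'$ be the horizontal displacement of $s\,p_{sv}$ from $p_v^\star$.

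To *brace* a register $v$, add representatives $y,z$ at fixed integer positions such that no three of $v,sv,y,sy,z,sz$ are collinear. Join all pairs of these six vertices that lie in different orbits. The resulting octahedral framework is rigid, since each of $sv,sy,sz$ is joined to two vertices of the triangle $vyz$. Its only effect on $v$ and $sv$ is to fix their distance, and their positions determine the other four.

Write this constraint as $b(\xi,\xi')=0$, where $b$ is the change in squared distance. For every target, $b(\xi,\xi')=b(\xi',\xi)$. At $p^0$,
$$b(\xi,\xi')=4(\xi+\xi')+O(\xi^2+\xi'^2).\tag{5}$$
An *input* is a new braced register. Its solutions are parametrized by $\theta=(\xi-\xi')/2$, with $\xi=\theta+O(\theta^2)$. Replacing $\theta$ by $-\theta$ exchanges $\xi$ and $\xi'$.

*Step 2: Subtraction and squaring.* Let $v,v'$ be registers with values $\xi,\eta$. The table lists two sequences of dyads, each ending in a register. Positions are relative to $o$, and square brackets denote anchors.

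| Operation | Vertex | Position | Neighbors | Leading displacement at $p^0$ |
|---|---|---|---|---|
| Subtract | $w_1$ | $(1,0)$ | $v$, $[1,1]$ | $(\xi,0)$ |
| | $w_2$ | $(2,1)$ | $w_1$, $v'$ | $(2\eta-\xi,\,2\xi-2\eta)$ |
| | $w_3$ | $(2,0)$ | $w_2$, $[0,1]$ | $(\xi-\eta,\,2\xi-2\eta)$ |
| | output | $(0,0)$ | $w_3$, $[0,1]$ | $(\xi-\eta,0)$ |
| Square | $w_1$ | $(0,-1)$ | $v$, $[-1,0]$ | $(\xi^2,\xi^2)$ |
| | $w_2$ | $(1,-1)$ | $w_1$, $[1,0]$ | $(\xi^2,0)$ |
| | output | $(0,0)$ | $w_2$, $[0,1]$ | $(\xi^2,0)$ |

The errors are of order two for subtraction and order three for squaring. All rows but the fifth follow from (1). For the fifth, $v$ is displaced by $(\xi,\xi^2/2)+O(\xi^3)$, and the displacement $(X,Y)$ of $w_1$ vanishes to first order. Its two bars then give $Y=\xi^2$ and $X=Y$ up to $O(\xi^3)$.

With the zero register, subtraction produces all integer linear combinations. At $p^0$, dyads can therefore compute any integer combination of squares of integer linear forms in the inputs, up to third-order terms.

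*Step 3: The equations.* For a formula in $N$ variables, let $Q_1,\dots,Q_m$ be the following quadratic forms in $x=(x_0,\dots,x_N)$:
$$4x_i^2-x_0^2,\qquad 2x_0^2-x_i^2,\qquad 5x_0^2+4x_0(\pm x_i\pm x_k\pm x_l).$$
The first two are taken for $1\le i\le N$. The third is taken for each clause, with the signs of its literals. Each form is an integer combination of squares of integer linear forms.

Take inputs $\theta=(x,\sigma_1,\dots,\sigma_m)$. For each $j$, use dyads to build a register whose value at $p^0$ is
$$\zeta_j(\theta)=Q_j(x)-\sigma_j^2+O(\|\theta\|^3),$$
and brace it. This completes $\mathcal G$.

For any nearby target, the image of this register under $s$ has value $\zeta_j(-\theta)$. The bar equations thus reduce to
$$\Phi_j(\theta):=\tfrac18\,b\big(\zeta_j(\theta),\zeta_j(-\theta)\big)=0,\qquad j=1,\dots,m.$$
Each $\Phi_j$ is even and vanishes at $0$. Hence $\Phi_j=\Psi_j+O(\|\theta\|^4)$ for a quadratic form $\Psi_j$ that depends continuously on the target. By (5), $\Psi_j=Q_j-\sigma_j^2$ at $p^0$.

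The subframework producing $\Phi_j$, with its positions in $p^0$, belongs to a finite list that does not depend on the formula. We can therefore choose one $\rho$ for all formulas, so that Step 1 remains valid within distance $\rho$ and
$$|\Psi_j(\theta)-Q_j(x)+\sigma_j^2|\le10^{-4}\|\theta\|_\infty^2.\tag{6}$$
A symmetric infinitesimal motion fixing the core has $\dot\xi=\dot\xi'$ and $\dot\xi+\dot\xi'=0$ at each input. It thus vanishes on the inputs, and hence everywhere. This proves forced-symmetric infinitesimal rigidity.

*Step 4: Satisfiable formulas.* Put $x_0=1$ and encode a satisfying assignment by $x_i=\pm1$. Then $1\le Q_j(x)\le17$ for all $j$. On the box $\sigma\in[0,5]^m$, (6) shows that $\Psi_j>0$ where $\sigma_j=0$, and $\Psi_j<0$ where $\sigma_j=5$. For small $\varepsilon>0$, the functions $\Phi_j(\varepsilon x,\varepsilon\sigma)$ have the same signs on these faces. The Poincaré–Miranda theorem gives a common zero in the box. Thus $\theta=0$ is not isolated.

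*Step 5: Unsatisfiable formulas.* Suppose $\theta=0$ is not isolated. Normalizing a sequence of zeros and passing to a limit gives a common zero of the $\Psi_j$ with $\|\theta\|_\infty=1$. By (6),
$$Q_j(x)\ge\sigma_j^2-10^{-4}\quad\text{for all }j.$$
Since $Q_j(x)\le17\|x\|_\infty^2$, we get $\|x\|_\infty^2>1/18$. The forms $2x_0^2-x_i^2$ then give $x_0^2>1/40$. Hence $y=x/x_0$ satisfies $Q_j(y)>-0.004$ for all $j$, and in particular $|y_i|>0.49$.

The assignment given by the signs of the $y_i$ violates some clause. The form of that clause is then at most $5-12\cdot0.49=-0.88$, a contradiction. ∎

**Remark 3.** For a reflection or a half-turn, generic infinitesimal rigidity [10] and generic forced-symmetric rigidity [4], [5] both have Laman-type characterizations. Theorem 3 shows that rigidity itself is coNP-hard for these groups, even on instances that are insensitive to symmetric perturbation.

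### B. Groups of odd order

The parity hypothesis in Theorem 3 cannot be dropped. Let $|\Gamma|$ be odd, so that $\Gamma$ is a cyclic group of rotations. For a character $\chi$ of $\Gamma$, a *$\chi$-motion* is a complex solution of (1), extended bilinearly, with $u_{\gamma i}=\chi(\gamma)\gamma u_i$. Every infinitesimal motion is a unique sum of $\chi$-motions.

We use the following construction from [5]. The graph of a generic forced-symmetric isostatic framework can be built from one orbit with an edge $\{v,\gamma v\}$, by repeatedly adding a representative $v$ in one of three ways:

1. join $v$ to two distinct existing vertices $a,b$;
2. delete an edge $ab$, and join $v$ to $a$, $b$ and a third existing vertex $c$;
3. join $v$ to an existing vertex $a$ and to $\gamma v$, where $\gamma\ne I$.

Each addition or deletion applies to the whole edge orbit. The next proof adapts the extension arguments of [10] to keep track of where a motion vanishes.

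**Lemma 5.** Let $|\Gamma|$ be odd, and let $(\mathcal G,p^\star)$ be generic and forced-symmetric isostatic. For each $\chi$, the $\chi$-motions are the multiples of one motion that vanishes at no vertex.

*Proof.* With $m$ orbits there are $2m-1$ equations in $2m$ unknowns, so a non-zero $\chi$-motion exists. The remaining assertions are maximal rank conditions. It therefore suffices to verify them at one symmetric configuration.

If $v$ is placed at $q$, the edge $\{v,\gamma v\}$ imposes
$$\langle Aq,u_v\rangle=0,\qquad A=(I-\chi(\gamma)\gamma^{-1})(I-\gamma).$$
Here $A\ne0$, because $I-\gamma$ is invertible and a non-trivial rotation of odd order is not scalar. This settles the initial graph.

For the induction, keep the old configuration $p$ generic and let $u$ be its nowhere vanishing $\chi$-motion. No three old points are collinear. Indeed, either all three lie on the circle of one orbit, or one is the only member of its orbit among them and can be moved independently.

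In case 1, choose $q$ off the line $p_ap_b$ with $\langle q-p_a,u_a\rangle\ne0$. Then $u$ extends uniquely, and $u_v\ne0$.

In case 2, choose $q$ on the line $p_ap_b$, distinct from $p_a$ and $p_b$. The edges $va$ and $vb$ imply the constraint of the deleted edge, and $u$ extends uniquely. As $q$ varies, the vectors $q-p_c$ span $\mathbb C^2$. We may thus require $\langle q-p_c,u_c\rangle\ne0$, which gives $u_v\ne0$.

In case 3, the image of $A$ is non-zero and $\gamma$-invariant, while $p_a$ is not an eigenvector of $\gamma$. Hence the polynomial $\det(Aq,q-p_a)$ has a non-zero linear part. Choose $q$ so that neither it nor $\langle q-p_a,u_a\rangle$ vanishes. Again $u$ extends uniquely, with $u_v\ne0$. ∎

**Theorem 4.** Let $|\Gamma|$ be odd, and let $(\mathcal G,p^\star)$ be generic and forced-symmetric infinitesimally rigid. Let $H$ be the subgroup generated by all $\gamma$ such that $\{i,\gamma i\}\in\mathcal E$ for some $i$.

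(i) If $H=\Gamma$, the full architecture exponentially stabilizes $p^\star$. In particular, this holds if one orbit is connected.

(ii) If $H\ne\Gamma$ and the framework is forced-symmetric isostatic, the full architecture does not stabilize $p^\star$.

*Proof.* (i) The solution space of the linearized constraints is $\Gamma$-invariant, so its complexification is spanned by $\chi$-motions. Let $u$ be one of them, with $\chi\ne1$. Since $H=\Gamma$, some link $\{i,\gamma i\}$ has $\chi(\gamma)\ne1$, and this link forces $u_i=0$. Applying Lemma 5 to a spanning forced-symmetric isostatic subframework gives $u=0$. All solutions are therefore symmetric, and hence tangent to $\mathcal M$. Lemma 1(ii) applies.

(ii) There are $2n-|\Gamma|$ edges, and by Lemma 5 the infinitesimal motions have dimension $|\Gamma|$. The bar equations thus have independent gradients and define a manifold near $p^\star$. The group $H$ acts on this manifold and fixes $p^\star$. Its fixed points, the $H$-symmetric configurations, form a submanifold tangent to the $H$-symmetric motions. By Lemma 5, its dimension is the number of characters trivial on $H$, namely $|\Gamma|/|H|>1$. All its points satisfy the links and are zeros of $F$, whereas $\dim\mathcal M=1$. Lemma 1(i) completes the proof. ∎

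## V. Concluding Remarks

This work examined the role of connected orbits in planar forced symmetric formation control. For odd-order groups, generic forced-symmetric infinitesimally rigid targets and the full architecture, one connected orbit can replace Assumption 1. For even-order groups, or for freely selected edges with $|\Gamma|\ge3$, there is no exact polynomial-time criterion for stabilization unless $\mathrm P=\mathrm{NP}$. With freely selected edges, convergence can also be essentially as slow as a quartic potential permits.

These lower bounds concern the gradient law of (2), and do not apply to controllers with observers or additional communication. It remains open whether Theorems 1 and 2 hold with two components per orbit, and how slowly the full architecture can converge at a generic target.

## References

[1] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

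[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] D. Zelazo, S. Tanigawa, and B. Schulze, "Forced symmetric formation control," *IEEE Trans. Control Netw. Syst.*, vol. 12, 2025. arXiv:2403.02836.

[4] J. Malestein and L. Theran, "Frameworks with forced symmetry I: Reflections and rotations," *Discrete Comput. Geom.*, vol. 54, 2015.

[5] T. Jordán, V. E. Kaszanitzky, and S. Tanigawa, "Gain-sparsity and symmetry-forced rigidity in the plane," *Discrete Comput. Geom.*, vol. 55, 2016.

[6] Z. Martinez and D. Zelazo, "Formation control via rotation symmetry constraints," arXiv:2510.00676, 2025.

[7] T. G. Abbott, "Generalizations of Kempe's universality theorem," Master's thesis, MIT, 2008.

[8] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

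[9] S. J. Gortler, M. Holmes-Cerfon, and L. Theran, "Higher order rigidity and energy," arXiv:2506.03108, 2025.

[10] B. Schulze and S. Tanigawa, "Infinitesimal rigidity of symmetric bar-joint frameworks," *SIAM J. Discrete Math.*, vol. 29, 2015.

[11] Z. Fekete, T. Jordán, and V. E. Kaszanitzky, "Rigid two-dimensional frameworks with two coincident points," *Graphs Combin.*, vol. 31, 2015.

[12] H. Guler and B. Jackson, "Coincident rigidity of 2-dimensional frameworks," arXiv:2106.06767, 2021.

[13] A. B. Kempe, "On a general method of describing plane curves of the $n$th degree by linkwork," *Proc. London Math. Soc.*, vol. 7, 1876.

[14] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, vol. 87, 2005.

[15] A. A. Albert, "Quasigroups. I," *Trans. Amer. Math. Soc.*, vol. 54, 1943.

[16] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.
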